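# Distributed Constrained Optimization via Smooth Dynamics: The Exact Tracking Exponent and an Analytic Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what is lost when the projections in a constrained optimization flow are replaced by smooth dynamics. The loss appears where inequality constraints switch between active and inactive. We show that no real analytic flow that is stable at such a point has only correct equilibria, however many states it uses. This follows from a complete characterization: stable analytic dynamics compute exactly the analytic functions of an odd root of a scalar input. We also study $C^\infty$ flows with $k$ zero eigenvalues per switching constraint, driven by data that move at speed $\omega$. A tracking error of order $\omega^\theta$ requires $\theta\le k/(k+1)$ under a regularity condition, and $\theta\le 2k/(2k+1)$ without it. For every integer $k\ge2$, a fully distributed $C^\infty$ algorithm attains $k/(k+1)$ from arbitrary initial states, under disturbances, and with no global parameter.

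## I. Introduction

Resource allocation and economic dispatch ask a network of agents to minimize a total cost under coupling equalities and local inequalities. In operation the demands and capacities drift, and the agents keep reaching and leaving their limits. A continuous-time algorithm must follow the optimizer through these changes of the active set.

Most algorithms treat inequalities with a projection or a maximum [2], [5], [6]. Such flows can be exponentially stable uniformly in the constraint offsets [5], and they then follow data of speed $\omega$ with error $O(\omega)$. Hoang and Ahn [1] asked for a smooth and fully distributed alternative. They combined the multiplier dynamics $\dot\lambda=\lambda g(x)$ of [3], [4] with dynamic average consensus [11]. They proved semi-global practical stability for positive initial multipliers and a small time-scale parameter. Smooth designs remain of interest. Projection-free multiplier dynamics are studied in [7], and [8] obtains exponential convergence to an equilibrium that depends on a smoothing parameter.

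Some drawbacks of smoothness are known for particular methods. Differentiable complementarity functions have singular Jacobians where strict complementarity fails [15, Sec. 9.1]. Bregman methods can converge sublinearly at boundary solutions [9] and can stall near spurious stationary points [10]. These results do not say what an arbitrary smooth flow with auxiliary states can achieve.

This work gives three answers.

1. Analytic flows cannot be both stable and initialization-free at an active-set change (Theorem IV.4). Thus no analytic redesign removes the initialization requirement of [1], [3], [4] while keeping stability.
2. For regular $C^\infty$ flows, the tracking exponent is at most $\nu/(\nu+m)$, where $m$ constraints switch and the Jacobian has $\nu$ zero eigenvalues (Theorem IV.2). The bound covers centralized flows designed for one given problem.
3. A distributed algorithm attains this bound for every integer $\nu/m\ge2$ (Theorem IV.1).

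Several ingredients are borrowed. The network coupling is that of [2], [11]. The multiplier dynamics and their storage function adapt the recursive design of homogeneous observers and differentiators [12], [13]. A related trade-off between memory and condition number, also derived from a characteristic polynomial, appears for linear iterations in [14]. The pairing of half-branches of a real curve is classical [18].

Section II collects notation and tools, and Section III formulates the problem. Section IV presents the algorithm, its analysis and the two obstructions. Section V treats an energy network, and Section VI concludes.

## II. Preliminaries

Write $a_\pm=\max(\pm a,0)$, componentwise for vectors, and $a^{[r]}=|a|^r\operatorname{sgn}a$. The letters $c,C$ denote positive constants that may change from line to line. The symbol $\asymp$ means equality up to such constants. For fixed $r\ge1$,

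$$|a^{[r]}-b^{[r]}|\asymp|a-b|\,(|a|+|b|)^{r-1}.\tag{1}$$

The communication graph has Laplacian $L$, and $\mathcal N_i$ is the neighbor set of agent $i$.

We use the standard properties of the Brouwer degree. In particular, a continuous injection of a ball of $\mathbb R^m$ into $\mathbb R^m$ has degree $\pm1$ at the image of each interior point. We also use the following facts [17], [19].

- Analytic images of relatively compact semianalytic sets are subanalytic. A bounded subanalytic subset of $\mathbb R$ is a finite union of points and intervals.
- (Puiseux) A bounded subanalytic function on $(0,p_0)$ equals $Z(p^{1/r})$ for small $p$, with $Z$ analytic at $0$ and $r$ a positive integer.
- (Łojasiewicz) If $u,v$ are continuous and subanalytic on a compact set and $v=0$ implies $u=0$, then $|u|\le C|v|^\alpha$ for some $\alpha>0$.

**Lemma II.1.** Let $u,y$ be polynomials of degree less than $r$ on a Euclidean ball of radius $h$, and let $\bar u$ be the mean of $u$. With $C$ depending only on $r$ and the dimension,

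$$\sup|u|\le C\big(\sup|y-u_+|+|\bar u|\big),\qquad h\sup\|\nabla u\|\le C\sup|u|.$$

*Proof:* Rescale to $h=1$. The second bound follows from the equivalence of norms. If the first fails, compactness gives polynomials with $\sup|u|=1$, $\bar u=0$ and $y=u_+$. Then $u$ takes both signs, so $y$ vanishes on an open set without vanishing identically. This is impossible. ∎

## III. Problem Formulation

As in [1], $n$ agents with states $x_i\in\mathbb R$ solve

$$\min\ f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^n(a_ix_i+b_i)=0,\quad g_j=\alpha_jx_{i(j)}+\beta_j\le0,\ \ j=1,\dots,J.\tag{2}$$

Here $a_i,b_i\in\mathbb R^l$, and constraint $j$ belongs to agent $i(j)$. The data $p=(b,\beta)$ range over a compact set $\mathcal P$.

**Assumption III.1.** Each $f_i$ is $C^\infty$ and $f_i''\ge\rho_i>0$.

**Assumption III.2.** For each $p\in\mathcal P$, problem (2) is feasible. The gradients of the equalities and of the inequalities active at its solution are linearly independent.

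**Assumption III.3.** The graph is undirected and connected.

Under the first two assumptions, the Karush–Kuhn–Tucker point $(x^*,\mu^*,\lambda^*)$ is unique and locally Lipschitz in $p$ on a neighborhood of $\mathcal P$ [16].

A *switch* is a value of the data at which $\mathcal J_0=\{j:g_j(x^*)=\lambda_j^*=0\}$ is nonempty. Put $m=|\mathcal J_0|$. When studying a switch we vary only the offsets $\beta_j$ with $j\in\mathcal J_0$, and $p\in\mathbb R^m$ denotes their increments.

**Definition III.1.** A *solver* at a switch is a system

$$\dot z=F(z,p(t))+w(t),\qquad x=H(z,p(t)),\qquad z\in\mathbb R^d,$$

with a point $z^\circ$ such that $F(z^\circ,0)=0$. The continuous input $w$ models communication and computation errors. The number $\nu\le d$ of *critical states* is the algebraic multiplicity of the eigenvalue $0$ of $F_z(z^\circ,0)$. The solver is *regular* if each small $p$ has exactly one equilibrium in a fixed compact neighborhood of $z^\circ$, and $[F_z\ \ F_p]$ has rank $d$ at $(z^\circ,0)$.

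The rank condition says that the zero eigenvalue is controllable from the data. The maps $F,H$ may depend on problem (2) in any way.

**Definition III.2.** A solver has *tracking exponent* $\theta\in(0,1]$ if there is a constant $C$ such that

$$\limsup_{t\to\infty}\|x(t)-x^*(p(t))\|\le C\big(\|\dot p\|_\infty^\theta+\|w\|_\infty\big)\tag{3}$$

whenever $(z(t),p(t))$ stays in a fixed neighborhood of $(z^\circ,0)$ and $\|\dot p\|_\infty,\|w\|_\infty$ are sufficiently small.

For periodic solutions, (3) bounds the error at every time. In particular, all equilibria near $(z^\circ,0)$ have the correct output.

**Lemma III.1.** Near a switch there are $C^\infty$ maps $Y^\pm(x,p)\in\mathbb R^m$ and a continuous injection $q$ with $q(0)=0$ such that

$$Y^\pm(x^*(p),p)=q(p)_\pm,\qquad\|p\|\le C\|q(p)\|.\tag{4}$$

Moreover,

$$\|x^*(p)+x^*(-p)-2x^*(0)\|\ge c\|p\|.\tag{5}$$

*Proof:* Constraints inactive at $p=0$ stay inactive. By Assumption III.2, stationarity expresses the remaining multipliers as a fixed linear function of $\nabla f(x^*)$. Let $Y^+$ be its $\mathcal J_0$-components, evaluated at $\nabla f(x)$. Let $Y^-=-(g_j)_{j\in\mathcal J_0}$ and $q(p)=(Y^+-Y^-)(x^*(p),p)$. Complementarity gives the identity in (4).

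Constraints with positive multipliers stay active. Hence $x^*(p)$ minimizes $f+\sum_{j\in\mathcal J_0}(q_j)_+\alpha_jx_{i(j)}$ over an affine space independent of $p$. By strong convexity, $x^*$ is a Lipschitz function of $q$. So is $p$, because $g_j=-(q_j)_-$. This gives injectivity and the bound in (4).

The vector $y(p)=(q(p)_+,q(p)_-)$ is nonnegative, so $\|y(p)+y(-p)\|\ge\|q(p)\|\ge c\|p\|$. Taylor expansion of $Y^\pm$ bounds the left side by $C\|x^*(p)+x^*(-p)-2x^*(0)\|+C\|p\|^2$. This proves (5). ∎

## IV. Main Results

### A. Distributed Solution

Fix an integer $k\ge2$. Agent $i$ runs

$$\begin{aligned}
\dot x_i&=-f_i'(x_i)-a_i^\top\mu_i-\sum_{j:\,i(j)=i}\alpha_j\lambda_j,\\
\dot\mu_i&=a_ix_i+b_i-\sum_{i'\in\mathcal N_i}(\mu_i-\mu_{i'}+\zeta_i-\zeta_{i'}),\\
\dot\zeta_i&=\sum_{i'\in\mathcal N_i}(\mu_i-\mu_{i'}).
\end{aligned}\tag{6}$$

Each multiplier $\lambda_j$ is produced by a local chain with $k$ real states $s,y_2,\dots,y_k$, whose index $j$ we omit. Let $v=\phi(s)=s\exp(-1/s^2)$, with $\phi(0)=0$. The chain is

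$$\begin{aligned}
\dot s&=\ell_1(1+s^2)(y_2-v),\\
\dot y_r&=\ell_r\,(y_{r+1}-v^{[r]}),\qquad2\le r<k,\\
\dot y_k&=g_j+v_-^k,\qquad\lambda_j=\epsilon_jv_+^k.
\end{aligned}\tag{7}$$

The gains $\ell_r>0$ depend only on $k$ and are given by Lemma IV.1. Each agent chooses its $\epsilon_j>0$ so that

$$\sum_{j:\,i(j)=i}\epsilon_j\alpha_j^2\le\rho_i.\tag{8}$$

**Remark IV.1.** All derivatives of $\phi$ vanish at $0$, so (6)–(7) is $C^\infty$. Only $\mu_i$ and $\zeta_i$ are transmitted, and (8) uses only local information. The mean of the $\zeta_i$ enters no right-hand side, and we remove it from the state throughout.

### B. Convergence Analysis

We first study one chain with a general input $\dot y_k=u$. Put $y_1=\arctan s$, $\psi_1=\arctan\circ\,\phi^{-1}$, and $\psi_r(\xi)=\xi^{[r-1]}$ for $r\ge2$. Define $\xi_r$ by $y_r=\psi_r(\xi_r)$. Then $\xi_1=v$ and

$$\dot y_r=\ell_r(\xi_{r+1}^{[r]}-\xi_1^{[r]}),\qquad1\le r<k.$$

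For all $r$ and $a\ne b$,

$$|\psi_r(a)-\psi_r(b)|\le C|a-b|\,(|a|+|b|)^{r-2}.\tag{9}$$

For $r\ge2$ this is (1). For $r=1$, use $|\psi_1|<\pi/2$ when $|a-b|\ge\frac12\max(|a|,|b|)$. Otherwise use $|\xi|\psi_1'(\xi)\le\frac12$, which follows from $\phi'(s)\ge\phi(s)/s$.

Given a constant $\xi^*$, set $\xi_{k+1}=\xi^*$ and

$$U_r=\int_{\xi_{r+1}}^{\xi_r}\big(\xi^{[2k-r]}-\xi_{r+1}^{[2k-r]}\big)\,d\psi_r(\xi),\qquad W=\sum_{r=1}^kU_r,\qquad D_r=(\xi_r^{[k]}-\xi_{r+1}^{[k]})^2.$$

Each $U_r$ is nonnegative and $C^1$ in $y$, with $\partial U_r/\partial y_r=\xi_r^{[2k-r]}-\xi_{r+1}^{[2k-r]}$. For $r<k$,

$$\frac{\partial U_r}{\partial y_{r+1}}=-\frac{2k-r}{r}\,|\xi_{r+1}|^{2k-2r}\big(\psi_r(\xi_r)-\psi_r(\xi_{r+1})\big).$$

By (9), it follows that

$$\Big|\frac{\partial U_r}{\partial y_{r+1}}\Big|\le C|\xi_r-\xi_{r+1}|\,(|\xi_r|+|\xi_{r+1}|)^{2k-r-2}.\tag{10}$$

**Lemma IV.1.** There are gains $\ell_1,\dots,\ell_{k-1}$, depending only on $k$, such that for all states, all $u$ and all $\xi^*$,

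$$\dot W\le(v^{[k]}-\xi^{*[k]})\,u+\tfrac14u^2-\sum_{r<k}D_r.\tag{11}$$

*Proof:* For $R<k$, let $\mathcal A_R=\sum_{r\le R}(\partial W/\partial y_r)\dot y_r$. We choose the gains inductively so that $\mathcal A_R\le-c\sum_{r\le R}D_r$. For $R=1$ this follows from (1) with $\ell_1=1$.

For $R\ge2$, take $\ell_R=1$ and multiply all earlier gains by $K$. This multiplies $\mathcal A_{R-1}$ by $K$. Put

$$a=\max_{r<R}|\xi_r-\xi_R|,\qquad b=|\xi_{R+1}-\xi_R|,\qquad\Xi(t)=t^2(t+|\xi_R|)^{2k-2}.$$

By (1), $\sum_{r<R}D_r\ge c\,\Xi(a)$ and $D_R\asymp\Xi(b)$. Split $\dot y_R=(\xi_{R+1}^{[R]}-\xi_R^{[R]})+(\xi_R^{[R]}-\xi_1^{[R]})$. Then (1) and (10) give

$$\frac{\partial W}{\partial y_R}\dot y_R\le-c\,\Xi(b)+Ca(a+b)(a+b+|\xi_R|)^{2k-2}.$$

The last term is at most $\frac c2\Xi(b)$ when $a$ is below a small fixed multiple of $b$. Otherwise it is at most $C\,\Xi(a)$. A large $K$ completes the induction.

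Finally, (10) with $r=k-1$ gives $|\partial W/\partial y_k-(v^{[k]}-\xi^{*[k]})|\le C(\sum_{r<k}D_r)^{1/2}$. Multiply all gains by one more large constant and apply Young's inequality. ∎

Let $e=(\xi_r^{[k]}-\xi^{*[k]})_{r=1}^k$, $\Delta=|\xi^*|^k$ and $\Omega(t)=t^2(t+\Delta)^{-1/k}$, with $\Omega(0)=0$.

**Lemma IV.2.** Uniformly for bounded $\xi^*$, the sublevel sets of $W$ are bounded in $(s,y_2,\dots,y_k)$, and on bounded sets

$$c\|e\|^2\le W\le C\,\Omega(\|e\|),\qquad W\ge c\,\Omega(|e_r|)\ \ (r\ge2),\qquad\|\nabla W\|\le C\|e\|.$$

*Proof:* By (1) and (9),

$$U_r\le C|\xi_r-\xi_{r+1}|^2(|\xi_r|+|\xi_{r+1}|)^{2k-3}\asymp(\xi_r^{[k-1/2]}-\xi_{r+1}^{[k-1/2]})^2.$$

For $r\ge2$ the reverse bound also holds. To see this, restrict the integral to the half of the segment adjacent to $\xi_r$, and to the points with $|\xi|\ge|\xi_r-\xi_{r+1}|/8$. At least a quarter of the segment remains, and on it $|\xi|\asymp|\xi_r|+|\xi_{r+1}|$.

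By (1), $(\xi_r^{[k-1/2]}-\xi^{*[k-1/2]})^2\asymp\Omega(|e_r|)$. The triangle inequality now gives both bounds involving $\Omega$, for all states. Thus $W$ bounds $\xi_2,\dots,\xi_k$. It then bounds $s$, because $\int^\infty\phi(s)^{2k-1}(1+s^2)^{-1}ds$ diverges.

On bounded sets $\psi_1'\ge c$, so $U_1\ge cD_1$. Together with $\Omega(t)\ge ct^2$, this gives $W\ge c\|e\|^2$. The gradient bound follows from (1) and (10), since every exponent of $|\xi_r|+|\xi_{r+1}|$ that occurs is at least $k-1$. ∎

Return to the network with constant $p\in\mathcal P$. Let $\mathbf L=L\otimes I_l$ and $\mathbf A=\operatorname{diag}(a_1,\dots,a_n)$. Choose $\zeta^*$ with $\mathbf L\zeta^*=\mathbf Ax^*+b$, which is possible because the graph is connected and $x^*$ is feasible. For chain $j$, take

$$\xi_j^{*[k]}=\lambda_j^*/\epsilon_j+g_j(x^*).$$

These values, with $x=x^*$, $\mu_i=\mu^*$ and $\xi_{jr}=\xi_j^*$, form an equilibrium. Hats denote deviations from it, and $e_0=(\hat x,\hat\mu,\hat\zeta)$. For $S\subseteq\{1,\dots,J\}$, put

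$$e_S=(e_0,(e_j)_{j\in S}),\qquad V_S^0=\tfrac12\|e_0\|^2+\sum_{j\in S}\epsilon_jW_j.$$

From now on a disturbance $w$ is added to (6)–(7).

**Lemma IV.3.** Let Assumptions III.1–III.3 and (8) hold. On each bounded set of states there is a function $V_S$ with $\frac12V_S^0\le V_S\le2V_S^0$ and

$$\dot V_S\le-c\|e_S\|^2+C\delta_S^2,\qquad\delta_S=\|w\|+\sum_{j\notin S}|\hat\lambda_j|.\tag{12}$$

The constants are independent of $p\in\mathcal P$. The $\hat\lambda_j$ with $j\notin S$ may be arbitrary inputs.

*Proof:* For a chain, write $\Lambda=v_+^k$ and $N=v_-^k$. Its input is $u=\hat g+\hat N$, and $\hat\Lambda\hat N\le-\Lambda N^*$. Hence

$$(\hat\Lambda-\hat N)u+\tfrac14u^2\le\hat\Lambda\hat g-\Lambda N^*-\tfrac12\hat N^2+\tfrac12\hat g^2.$$

For $j\in S$, the term $\epsilon_j\hat\Lambda_j\hat g_j$ cancels against the derivative of $\frac12\|e_0\|^2$. By (8), (11) and Lemma IV.2, we obtain $\dot V_S^0\le-\mathcal D+C\delta_S\|e_S\|$, where

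$$\mathcal D=\tfrac12\sum_i\rho_i\hat x_i^2+\hat\mu^\top\mathbf L\hat\mu+\sum_{j\in S}\epsilon_j\Big(\sum_{r<k}D_{jr}+\tfrac12\hat N_j^2+\Lambda_jN_j^*\Big).$$

Let $\Gamma=\mathbf A^\top\hat\mu+\sum_{j\in S}\hat\lambda_j\nabla g_j$. We claim that

$$\|e_S\|^2\le C\big(\mathcal D+\|\Gamma\|^2+\|\mathbf L\hat\zeta\|^2\big).\tag{13}$$

By compactness of $\mathcal P$, there is $c_0>0$ such that the independence in Assumption III.2 still holds when all constraints with $N_j^*\le c_0$ are included. For the other constraints, $\Lambda_j^*=0$ and $\hat\Lambda_j^2\le C\Lambda_jN_j^*$. So $\mathcal D$ controls these $\hat\Lambda_j$. It also controls $\hat x$, the disagreement of $\hat\mu$, each $\hat N_j$, and the differences between entries of each $e_j$. By linear independence, $\Gamma$ then controls the mean of $\hat\mu$ and the remaining $\hat\Lambda_j$. This proves (13).

Put $X=\hat x^\top\Gamma+\hat\mu^\top\mathbf L\hat\zeta$. We have

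$$\dot{\hat x}=-\Gamma+O(\sqrt{\mathcal D}+\delta_S),\qquad\dot{\hat\mu}=-\mathbf L\hat\zeta+O(\sqrt{\mathcal D}+\delta_S).$$

Also $|\dot\lambda_j|\le C|\xi_1|^{k-1}(|\xi_2-\xi_1|+\|w\|)\le C(\|e_j\|+\|w\|)$ for $j\in S$. Therefore

$$\dot X\le-\|\Gamma\|^2-\|\mathbf L\hat\zeta\|^2+C(\sqrt{\mathcal D}+\delta_S)(\|e_S\|+\delta_S).$$

Take $V_S=V_S^0+\vartheta X$ with $\vartheta>0$ small. The comparison with $V_S^0$ holds because $|X|\le C\|e_S\|^2\le CV_S^0$. Young's inequality and (13) give

$$\dot V_S\le-(c\vartheta-C\vartheta^2)\|e_S\|^2+C\delta_S(\|e_S\|+\delta_S),$$

which implies (12). ∎

**Theorem IV.1.** Let Assumptions III.1–III.3 and (8) hold. For every bounded set of initial states there are $C,c,\bar w>0$ such that the following holds. If $p(t)\in\mathcal P$ and $\|\dot p\|_\infty,\|w\|_\infty\le\bar w$, then (6)–(7) satisfies

$$\|x(t)-x^*(p(t))\|\le C\Big((1+t)^{-k}+\|\dot p\|_\infty^{k/(k+1)}+\|w\|_\infty\Big).\tag{14}$$

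For constant $p$ and $w=0$, the equilibrium is globally asymptotically stable, and the error is at most $C\exp(-ct\min_j\Delta_j^{1/k})$. At every switch the algorithm is a regular solver with $\nu=km$.

*Proof: Step 1 (boundedness).* Let $p$ be constant, and drop the subscript $S$ when it contains all constraints. Choose $R>0$ with $V^0\le R$ initially, and apply Lemma IV.3 on $\{V^0\le8R\}$. Where $V\ge2R$ we have $\|e\|\ge c$, so $\dot V<0$ if $\bar w$ is small. Hence $V\le2R$ and $V^0\le4R$ for all time.

For $w=0$, (12) gives global asymptotic stability. The exponential bound follows from $V\le C\|e\|^2/\min_j\Delta_j^{1/k}$.

*Step 2 (the rate for constant data).* Order the constraints so that $\Delta_1\le\dots\le\Delta_J$. Fix $T\ge1$ and put $\delta=T^{-k}+\|w\|_\infty$. We prove by induction that $\|e_j(t)\|\le C\delta$ for $t\ge jT$.

Take $S=\{j,\dots,J\}$ and $t_0=(j-1)T$. The ordering and Lemma IV.2 give

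$$V_S\le C\,\Omega_j(\|e_S\|)\le C\|e_S\|^{2-1/k}.$$

By the induction hypothesis, $\delta_S\le C\delta$ after $t_0$. So for large $C_1$, whenever $t\ge t_0$ and $\|e_S\|\ge C_1\delta$,

$$\dot V_S\le-c\|e_S\|^2\le-cV_S^{2k/(2k-1)}.$$

Suppose $\|e_S\|\ge C_1\delta$ throughout $[t_0,t_0+T]$. Integration gives $V_S(t_0+T/2)\le CT^{1-2k}$, with $C$ independent of $C_1$. On the second half of the interval, $V_S$ drops by at least $cC_1^2T^{1-2k}$. This is impossible for large $C_1$. Hence $\|e_S(t_1)\|\le C_1\delta$ at some $t_1\in[t_0,jT]$.

After $t_1$, the function $V_S$ can increase only where $\|e_S\|\le C_1\delta$. Thus $V_S\le C\,\Omega_j(C_1\delta)$. Since $\Omega_j(t)/t$ is nondecreasing, Lemma IV.2 gives $|e_{jr}|\le C\delta$ for $r\ge2$.

If $|e_{j1}|$ exceeds a large multiple of $\delta$, then $\ell_1|\xi_1-\xi_2|>\|w\|_\infty$ by (1), and $\dot s$ has the sign of $-e_{j1}$. So $|e_{j1}|\le C\delta$ after $t_1$ as well. This completes the induction.

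Finally, (12) with $S=\emptyset$ gives $\|e_0(t)\|\le C\delta+C\exp(-cT)$ for $t\ge(J+1)T$. Hence

$$\|e(t)\|\le C\big((1+t)^{-k}+\|w\|_\infty\big).\tag{15}$$

*Step 3 (moving data).* Let $\omega=\|\dot p\|_\infty$. Freezing $p$ at the end of a window of length $T$ adds a disturbance of size at most $C\omega T$.

Enlarge the initial set to a bounded set $\mathcal Z$ that contains every state with $\|e\|\le1$ for some $p\in\mathcal P$. By (15), for large $T_0$ and small $\bar w$, a solution in $\mathcal Z$ at time $t$ lies in $\mathcal Z$ on $[t+T_0,t+2T_0]$. So it stays in $\mathcal Z$ after $T_0$. For $t\ge2T_0$, apply (15) on the window of length $\min(t/2,\omega^{-1/(k+1)})$ ending at $t$. For smaller $t$, use the window $[0,t]$. This gives (14).

*Step 4 (regularity).* The equilibrium is unique by Step 1. At a switch, the chains in $\mathcal J_0$ rest at the origin, where $d\lambda_j/ds=0$. So the Jacobian is block triangular.

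The block of all other states is Hurwitz. Indeed, (12) with $S$ the complement of $\mathcal J_0$ and $\delta_S=0$ gives exponential stability, because $\xi_j^*\ne0$ for $j\in S$. Each switching chain contributes a nilpotent Jordan block of size $k$, and $p_j$ enters its last row. Thus $\nu=km$ and the rank condition holds. ∎

### C. Optimality Analysis

We next show that the exponent in (14) is the best available to a regular solver with the same number of critical states.

**Theorem IV.2.** Let Assumptions III.1–III.2 hold, and let a solver have tracking exponent $\theta$ at a switch.

(a) If $F,H$ are $C^2$, then $\theta\le2\nu/(2\nu+m)$.

(b) If $F,H$ are $C^\infty$ and the solver is regular, then $\theta\le\nu/(\nu+m)$.

*Proof:* Put $\kappa=\nu/m$, and let $\eta>0$ tend to zero.

(a) Let $A=F_z$ and $B=F_p$ at $(z^\circ,0)$. We have $|\det(\mathrm i\eta I-A)|\ge c\eta^\nu$. If $m\le d$, the $m$-th smallest singular value of $\mathrm i\eta I-A$ is therefore at least $c\eta^\kappa$. So the inverse has norm at most $C\eta^{-\kappa}$ on a subspace of codimension $m-1$. If $m>d$, then $B$ has a nontrivial kernel.

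In both cases there is a unit vector $\hat p\in\mathbb C^m$ such that $\hat z=(\mathrm i\eta I-A)^{-1}B\hat p$ satisfies $\|\hat z\|\le C\eta^{-\kappa}$. Choose its phase so that $\|\operatorname{Re}\hat p\|\ge\frac12$. The periodic curve

$$(z,p)(t)=(z^\circ,0)+\delta\operatorname{Re}\big(\exp(\mathrm i\eta t)(\hat z,\hat p)\big)$$

solves the linearized equation. It therefore solves the true one with $\|w\|_\infty\le C\delta^2\eta^{-2\kappa}$. Its outputs at $t=0$ and $t=\pi/\eta$ sum to $2x^*(0)+O(\delta^2\eta^{-2\kappa})$. By (3) and (5),

$$c\delta\le C\big((\delta\eta)^\theta+\delta^2\eta^{-2\kappa}\big).$$

Take $\delta$ to be a small fixed multiple of $\eta^{2\kappa}$. Then $\eta^{2\kappa}\le C\eta^{(2\kappa+1)\theta}$, which proves (a). In particular, $\nu\ge1$.

(b) We prescribe slow motions of the state and solve for the data that produce them.

*Step 1 (slow periodic solutions).* Write $\chi=(z-z^\circ,p)$. By the rank condition, there is a matrix $\Sigma$ with $m$ rows such that $\chi\mapsto(F(\chi),\Sigma\chi)$ has a smooth local inverse $\Theta$.

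Let $\mathcal T$ be the space of $\mathbb R^m$-valued trigonometric polynomials $\sigma(\tau)$ of degree at most $\nu$, with the $L^2$ norm. For small $\sigma$, define periodic functions $\chi^j=(z^j-z^\circ,p^j)$ by

$$\chi^0=\Theta(0,\sigma),\qquad\chi^{j+1}=\Theta\Big(\eta\frac{dz^j}{d\tau},\sigma\Big).\tag{16}$$

By induction, $\chi^j-\chi^{j-1}$ is $\eta^j$ times a smooth function of $(\tau,\sigma,\eta)$. Hence $t\mapsto\chi^\nu(\eta t)$ is a periodic solution of the solver with $\|w\|_\infty\le C\eta^{\nu+1}$.

Let $P(\sigma)$ and $y^\pm(\sigma)$ be the values of $p$ and $Y^\pm(H(z,p),p)$ at $\chi^\nu(0)$. Put $Q=y^+-y^-$. Each derivative of these functions is bounded uniformly in $\eta$.

*Step 2 (a ball on which $Q$ has mean zero).* Fix $\varrho\in(0,1)$ and put $h=\eta^\varrho$. For a constant $a\in\mathbb R^m\subset\mathcal T$, the point $\chi^\nu=\Theta(0,a)$ is an equilibrium. So $Q(a)=q(P(a))$, independently of $\eta$. This map is injective near $0$, by uniqueness of equilibria and Lemma III.1. It therefore has degree $\pm1$ at $0$.

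The mean of $Q$ over the ball in $\mathcal T$ with center $a$ and radius $h$ converges uniformly to $Q(a)$ as $\eta\to0$. So this mean vanishes for some center $a_\eta$, and $a_\eta\to0$. Call that ball $\mathcal B$, and put $M=h\sup_{\mathcal B}\|DP\|$.

*Step 3 (upper bound on $M$).* The ball $\mathcal B$ is invariant under shifts of $\tau$. For $\sigma\in\mathcal B$, the data are $p(t)=P(\sigma(\cdot+\eta t))$, so $\|\dot p\|_\infty\le\nu\eta M$. By (3) and (4), on $\mathcal B$,

$$\|y^+-Q_+\|+\|Q-q(P)\|\le C\delta,\qquad\delta=(\eta M)^\theta+\eta^{\nu+1}.$$

Choose an integer $r\ge(\nu+1)/\varrho$. On $\mathcal B$, the functions $P,Q,y^+$ differ from their Taylor polynomials of degree less than $r$ by $O(h^r)=O(\eta^{\nu+1})$. Their first derivatives differ by $O(h^{r-1})$.

The first bound of Lemma II.1, applied to each component, gives $\sup_{\mathcal B}\|Q\|\le C\delta$. Then (4) gives $\sup_{\mathcal B}\|P\|\le C\delta$. The second bound of Lemma II.1 yields

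$$M\le C\big((\eta M)^\theta+\eta^{\nu+1}\big).\tag{17}$$

*Step 4 (lower bound on $M$).* At the equilibrium $\Theta(0,a_\eta)$, let $\mathcal M$ be the Jacobian of $(F,\Sigma\chi)$ and let $A=F_z$. Put $\Pi=\operatorname{diag}(I_d,0)$. Let $R(s)=\sum_jR_js^j$ be the lower right $m\times m$ block of $(\mathcal M-s\Pi)^{-1}$. Linearizing (16) gives

$$DP(a_\eta)\,\sigma=\sum_{j=0}^\nu\eta^jR_j\,\sigma^{(j)}(0).$$

The vectors $\sigma(0),\dots,\sigma^{(\nu)}(0)$ can be prescribed freely in $\mathcal T$. Thus $\|\eta^jR_j\|\le CM/h$ for $j\le\nu$. Consequently, the coefficient of $s^\nu$ in $\det R(\eta s)$ has modulus at most $C(M/h)^m$.

On the other hand, Jacobi's identity for complementary minors gives

$$\det R(s)=\frac{\det(A-sI)}{\det(\mathcal M-s\Pi)}.$$

At the switch this function has a zero of order exactly $\nu$. Since $a_\eta\to0$, its coefficient of $s^\nu$ stays bounded away from zero. Hence $c\eta^\nu\le C(M/h)^m$, that is, $M\ge c\eta^{\kappa+\varrho}$.

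The last term in (17) is therefore $o(M)$, and $M^{1-\theta}\le C\eta^\theta$. It follows that $\theta\le(\kappa+\varrho)(1-\theta)$. Let $\varrho\to0$. ∎

**Remark IV.2.** Suppose a solver satisfies $\|x(t)-x^*(p)\|\le C((1+t)^{-\gamma}+\|w\|_\infty)$, uniformly for constant $p$ and initial states near a switch. The window argument in the proof of Theorem IV.1 gives $\theta=\gamma/(\gamma+1)$. So a regular $C^\infty$ solver has $\gamma\le\nu/m$, and the transient exponent in (14) is optimal too.

When one constraint switches, the exponential rate in Theorem IV.1 is optimal without any rank condition. In that case $\min_j\Delta_j\asymp|p|$.

**Theorem IV.3.** Let Assumptions III.1–III.2 hold and let $m=1$. Suppose a $C^\infty$ solver has, for each small $p$, exactly one equilibrium in a fixed compact neighborhood of $z^\circ$, with output $x^*(p)$. If all eigenvalues of $F_z$ there have modulus at least $c|p|^{1/\gamma}$, then $\gamma\le\nu$.

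*Proof:* Suppose $\beta=\nu/\gamma<1$. Only $\nu$ eigenvalues tend to zero, so $|\det F_z|\ge c|p|^\beta$ at the equilibria.

The signed maximal minors of $[F_z\ \ F_p]$ form a smooth vector field on $(z,p)$-space. Its flow, with time $\tau$, preserves $F$ and satisfies $|dp/d\tau|=|\det F_z|$. Since $|p|^{-\beta}$ is integrable, the orbit of a nearby equilibrium reaches $(z^\circ,0)$ in finite time, say at $\tau=0$. Along it, $|p(\tau)|\ge c|\tau|^{1/(1-\beta)}$.

By uniqueness of solutions, the vector field is nonzero at $(z^\circ,0)$, so the orbit passes through this point. Uniqueness of equilibria makes $p(\tau)$ injective near $0$. Hence $q(p(\tau))$ changes sign.

By (4), both functions $q(p(\tau))_\pm$ are $C^\infty$. Each vanishes on one side of $0$, so both vanish to infinite order. By (4) again, so does $p(\tau)$. This contradicts the lower bound on $|p(\tau)|$. ∎

### D. Analytic Dynamics

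The function $\phi$ in (7) is not analytic. We now show that some such ingredient is necessary.

**Definition IV.1.** Let $p\in\mathbb R$. Real analytic maps $F,H$ *stably compute* a function $\Psi$ near $p=0$ if there is a closed ball $\mathcal K\subset\mathbb R^d$ with two properties.

1. The ball lies in the basin of a compact asymptotically stable set of $\dot z=F(z,0)$, and its interior contains that set.
2. For small $p$, every equilibrium in $\mathcal K$ satisfies $H(z,p)=\Psi(p)$.

The first property holds for a small ball around an asymptotically stable equilibrium. It also holds for a large ball around a compact global attractor. Equilibria need not be isolated, and $d$ is arbitrary.

**Theorem IV.4.** A function $\Psi$ is stably computed by some analytic system if and only if, near $0$,

$$\Psi(p)=G(p^{1/r})\qquad\text{with $G$ analytic at $0$ and $r$ an odd positive integer.}$$

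Under Assumptions III.1–III.2, the optimizer $x^*(p)$, $p\in\mathbb R^m$, is not of this form on any line through a switch.

*Proof:* For sufficiency, take $\dot z=p-z^r$ and $H=G(z)$. We prove necessity in four steps.

*Step 1 (degree).* Let $\Phi_t$ be the flow for $p=0$. There are no equilibria or periodic points on $\partial\mathcal K$. So $(\Phi_t(z)-z)/t$ is a homotopy without zeros on $\partial\mathcal K$, starting from $F(\cdot,0)$. For large $t$, $\Phi_t$ maps $\partial\mathcal K$ into the interior of $\mathcal K$. Hence $F(\cdot,0)$ has degree $(-1)^d$ on $\mathcal K$, and equilibria exist for all small $p$.

*Step 2 (expansions).* The graph of $\Psi$ over a small closed interval is the image of the equilibrium set under $(p,H)$. It is compact and subanalytic. So $\Psi$ is continuous and has convergent expansions

$$\Psi(\pm t)=\sum_{j\ge0}c_j^\pm\,t^{j/b}$$

for small $t\ge0$ and some positive integer $b$. By the Łojasiewicz inequality, for $z\in\mathcal K$ and small $p$,

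$$\|H(z,p)-\Psi(p)\|\le C\|F(z,p)\|^\alpha.\tag{18}$$

*Step 3 (a branch that crosses $p=0$).* Fix an integer $N\ge1$. By Sard's theorem, choose a regular value $v$ of $p^{-N}F(z,p)$ on $\{p>0\}$. For small $p>0$, the solutions in $\mathcal K$ of

$$F(z,p)=p^Nv\tag{19}$$

form a smooth semianalytic curve that avoids $\partial\mathcal K$. The critical values of $p$ on this curve form a subanalytic null set, which is finite. So for smaller $p>0$ all solutions of (19) are nondegenerate. By Step 1, their number is odd.

Each solution branch has the form $z=Z(p^{1/r})$, with $Z$ analytic at $0$ and $r$ minimal. The point $Z(0)$ is an equilibrium, so it is interior to $\mathcal K$. The identity $F(Z(\tau),\tau^r)=\tau^{Nr}v$ extends to small $\tau<0$.

If $r$ is even, then $Z(-p^{1/r})$ is another solution branch with the same $r$. It differs from the first by minimality of $r$. Thus the branches with even $r$ come in pairs, and some branch has odd $r$. For this branch, (18) gives

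$$\Psi(p)=H\big(Z(p^{1/r}),p\big)+O(|p|^{N\alpha})\qquad\text{for both signs of }p.$$

*Step 4 (comparison of coefficients).* Consider an exponent $j/b<N\alpha$ with $(c_j^+,c_j^-)\ne0$, and write it as $j'/b'$ in lowest terms. Step 3 shows that $b'$ is odd and $c_j^-=(-1)^{j'}c_j^+$. Since $N$ is arbitrary, this holds for all such exponents. So $\Psi$ is a convergent power series in $p^{1/r_0}$, where $r_0$ is the odd part of $b$.

Finally, a Lipschitz function of this form has no term with exponent in $(0,1)$. It is therefore differentiable at $0$. By (5), the Lipschitz function $x^*$ is not differentiable at $0$ along any line. ∎

**Remark IV.3.** If an analytic solver is asymptotically stable at $z^\circ$, it thus has equilibria with incorrect output arbitrarily close to $(z^\circ,0)$. It has no tracking exponent. Restricting the state space can hide incorrect equilibria. For example, $\dot z=p^2-z^2$ converges to $|p|$ on $z\ge0$. At $p=0$, however, an arbitrarily small disturbance drives it out of that half-line.

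## V. Application to an Energy Network

Consider two generators with costs $x_i^2/2$ and supply-demand balance $x_1+x_2=2$. The first has a varying capacity, $g=x_1-1+p\le0$. Then $x_1^*=1-p_+$, and $p=0$ is a switch with $m=1$. Let $p(t)=a\sin\omega t$ with $a>0$.

### A. Multiplicative Dynamics

With unit gains, the reduced model of [1] gives

$$\dot x_1=-x_1-\bar\mu-\lambda,\qquad\dot x_2=-x_2-\bar\mu,\qquad\dot{\bar\mu}=\tfrac12(x_1+x_2-2),\qquad\dot\lambda=\lambda g.$$

For every $\omega>0$ and $\lambda(0)>0$, even without disturbances,

$$\limsup_{t\to\infty}|x_1-x_1^*|\ge a/\pi.$$

Indeed, $g=(x_1-x_1^*)-p_-$, and $p_-$ has mean $a/\pi$. A smaller error would force $\log\lambda\to-\infty$. The remaining linear system is Hurwitz, so $x_1\to1$, and the error would have upper limit $a$. This is a contradiction. Hence slowing down the capacity variation does not make the error small.

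### B. Proposed Dynamics

Condition (8) allows $\epsilon_1=1$. By Theorem IV.1, for small $\omega$ the steady-state error of (6)–(7) is $O(\omega^{2/3})$ with a two-state chain and $O(\omega^{3/4})$ with a three-state chain. By Theorem IV.2, no regular $C^\infty$ solver with the same number of critical states has a larger tracking exponent on this problem.

## VI. Conclusion and Future Work

Active-set changes separate three classes of optimization flows. Lipschitz flows can track with exponent one. Regular $C^\infty$ flows with $k\ge2$ critical states per switching constraint have optimal exponent $k/(k+1)$ for integer $k$, and a fully distributed algorithm attains it. Stable analytic flows necessarily have incorrect equilibria.

For irregular $C^\infty$ solvers we have bounded the tracking exponent only by $2k/(2k+1)$. Whether a stable irregular solver can exceed $k/(k+1)$ remains open. Flows with explicitly time-dependent gains, or with no equilibrium at the switch, are outside the model considered here.
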